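# Limits of Global Optimization for Exponential Family PCA and the Approximation Ratio of Standard PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how closely an efficient algorithm can approach the global optimum of exponential family principal component analysis (PCA). For every fixed rank $k\ge 26$, we prove that it is NP-hard to distinguish fully observed binary matrices that logistic PCA fits perfectly from those on which every rank-$k$ model loses a constant amount of log-likelihood per entry. The problem therefore has no approximation scheme, even an additive one, unless P = NP. On the positive side, we bound the likelihood gain of every rank-$k$ model in terms of the variance captured by standard PCA. The bound holds for any regular one-parameter family and data of bounded deviance, with no restriction on the size of the parameters. For $n\times n$ binary data we show that the worst-case approximation ratio of standard PCA is $\Theta(\min\{k\log(2+n/k^2),\,n/k\})$.**

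## I. Introduction

Principal component analysis (PCA) owes much of its popularity to the fact that its non-convex objective is minimized by one singular value decomposition. Exponential family PCA [1] replaces squared error with a likelihood suited to binary or count data. It often explains more of the deviance than PCA does [3], but it is usually fitted by local search.

Guo and Schuurmans [2] asked whether its global optimum can be computed efficiently. They proposed a max-min reformulation of the ridge-penalized problem, with the original problem as the limit of a vanishing penalty. That reformulation is a relaxation, and it is not exact in general (Section II-C). Two questions behind their work therefore remain. How close to the optimal likelihood can an efficient method come? And how much can the optimum improve on standard PCA?

Deciding whether a sign matrix is the sign pattern of a rank-three matrix is NP-hard [4], [5], [6]. For logistic PCA, however, this only separates a total loss of zero from a total loss of $\log 2$, the cost of one entry. Exact weighted and $\ell_1$ low-rank approximation are also hard [7], [8], yet the latter has an approximation scheme at fixed rank [9]. One might expect a scheme here too. If the factors are confined to a bounded set, discretization gives a dense constraint satisfaction problem, whose optimal loss per entry can be approximated to any constant accuracy [10], [11]. Greedy methods also come with guarantees, at the price of enlarging the rank according to a norm or a condition number [12], [13]. In the problem of [1], none of these quantities is bounded.

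In this paper we show that this unboundedness rules out an approximation scheme. At fixed rank, and with every entry observed, the logistic loss *per entry* is NP-hard to approximate within an additive constant (Theorem 1). The proof constructs data on which every good fit needs parameters so large that a single wrong sign costs as much as a constant fraction of the matrix.

We then show that standard PCA is an approximation algorithm for the likelihood gain, at exactly the target rank (Theorem 2). For square binary data we determine its ratio up to a constant factor (Theorem 3). The closest earlier results are the spectral bounds of Forster [14] and Forster and Simon [15], which concern binary matrices fitted without any error.

Section II fixes notation and revisits the reformulation of [2]. Section III proves the hardness theorem, Section IV proves the approximation guarantee, and Section V gives matching examples. Section VI lists what remains open.

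## II. Preliminaries

The data form a $t\times n$ matrix $X$. A model is a matrix $\Theta=ZW$ of rank at most $k\le\min\{t,n\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Row vectors $u_i$ and column vectors $v_j$ *realize* a sign matrix $H$ if $H_{ij}\,u_i\cdot v_j>0$ for all $i,j$. A *change of basis* is a map $u\mapsto uM$, $v\mapsto M^{-1}v$.

### A. PCA

Let $X_k$ be a best rank-$k$ approximation of $X$ in Frobenius norm. The variance it captures is $P_k(X)=\|X_k\|_F^2$. Every $\Theta$ of rank at most $k$ satisfies

$$\langle X,\Theta\rangle\le \sqrt{P_k(X)}\,\|\Theta\|_F. \tag{1}$$

### B. Exponential Family PCA

Let $q$ be a non-degenerate distribution on $\mathbb R$ whose cumulant function $A(\theta)=\log\int e^{\theta x}dq(x)$ is finite near zero. We shift $q$ and the data so that $q$ has mean zero. Since $A$ is convex, with $A(0)=A'(0)=0$ and $A''(0)>0$, there is an $a>0$ such that

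$$A(\theta)\ge a\min\{\theta^2,|\theta|\}. \tag{2}$$

The log-likelihood gain of a parameter $\theta$ over the null model $q$ is $g(x,\theta)=x\theta-A(\theta)$. Its supremum over $\theta$ is the conjugate $A^*(x)$. Exponential family PCA seeks

$$G_k(X)=\sup_{\operatorname{rank}\Theta\le k}\ \sum_{ij}g(X_{ij},\Theta_{ij}), \tag{3}$$

which is half the explained deviance.

In logistic PCA, $q$ is uniform on $\{\pm1\}$, so $A=\log\cosh$ and $A^*(\pm1)=\log2$. The gain equals $tn\log2-L(\Theta)$, where

$$L(\Theta)=\sum_{ij}\ell(X_{ij}\Theta_{ij}),\qquad \ell(z)=\log(1+e^{-2z}).$$

### C. The Max-Min Reformulation

Subtract $\frac\beta2\|\Theta\|_F^2$ from the objective in (3). In our notation, Theorem 1 of [2] equates the resulting optimum with

$$\min_U\ \sum_{ij}A^*(U_{ij})+\frac1{2\beta}P_k(X-U). \tag{4}$$

As $\beta\to0$ the minimizer tends to $X$, so for binary data (4) tends to $tn\log2$ for every $k\ge1$. Now take $X=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Every rank-one $\Theta$ has an entry with $X_{ij}\Theta_{ij}\le0$, so $G_1(X)\le3\log2$. Thus (4) is in general only an upper bound. The gap arises in Lemma 5 of [2]: when eigenvalues tie, a max-min solution need not be a saddle point.

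## III. Hardness of Global Optimization

*Theorem 1:* For every fixed $k\ge26$ there is a constant $c_k>0$ such that, given $X\in\{\pm1\}^{t\times n}$, it is NP-hard to distinguish

$$\inf_{\operatorname{rank}\Theta\le k}L(\Theta)=0\qquad\text{from}\qquad\inf_{\operatorname{rank}\Theta\le k}L(\Theta)\ge c_k\,tn .$$

We reduce from the following result of Håstad [19]. For 3-CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which no assignment satisfies more than $9/10$ of the clauses.

The proof is divided into six lemmas. We repeatedly use an *orthant fact*: a finite set that meets every open orthant has the origin in its convex hull, because no linear functional is positive on all of it.

The first lemma lets strict signs enforce exact equations. It adapts a perturbation device from the theory of order types [16], [17], [18]. A *diagram* is an ordered finite list of row and column vectors over an ordered field. Each vector $p$ comes with a designated, linearly independent set $D(p)$ of earlier vectors of the opposite type, all orthogonal to $p$.

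We replace $p$ by *proxies* $(p,s)$, one for each $s\in\{\pm1\}^{D(p)}$. Let $p'$ be an earlier vector of the opposite type. The prescribed sign between $(p,s)$ and any proxy of $p'$ is $s(p')$ if $p'\in D(p)$, and is the sign of $p\cdot p'$ if that product is nonzero. Otherwise no sign is prescribed.

*Lemma 1:* (a) The prescribed signs are attained, over the same field, by proxies arbitrarily close to their originals, with all coordinates and all row-column products nonzero.

(b) Suppose real vectors with the prescribed signs are given for all proxies of some subset of the diagram. Then each member of the subset can be represented by a convex combination of its proxies, so that all designated orthogonalities and all nonzero signs within the subset hold.

*Proof:* For (a), go backwards through the list. By independence there is a vector $z_s$ with $z_s\cdot p'=s(p')$ for $p'\in D(p)$. Put $(p,s)=p+\eta z_s$, with $\eta>0$ small enough to preserve all nonzero signs, including those with proxies already chosen. A final generic perturbation removes the remaining zeros.

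For (b), go forwards. Consider the products of the proxies of $p$ with the representatives already chosen for members of $D(p)$. They meet every open orthant, so some convex combination makes them all zero. Convex combinations preserve the other signs. ■

Next we need a realizability problem that stays hard when some rows and columns are ignored.

*Lemma 2:* There are a constant $\gamma\in(0,1/2)$ and a polynomial-time map from formulas to matrices $H\in\{\pm1\}^{m\times m}$, with a nonzero *nominal* vector in $\mathbb Q^6$ for each row and column, such that the following hold.

(a) If the formula is satisfiable, $H$ has real realizations arbitrarily close to the nominal vectors.

(b) If it is far, no matrix obtained from $H$ by deleting fewer than $\gamma m$ rows and columns in total is realizable in $\mathbb R^6$.

*Proof:* We first pass to betweenness constraints, in the manner of [20]. Introduce points $o$ and $\omega$, a point for each literal, and two points $y,z$ for each clause $l_1\vee l_2\vee l_3$. The clause imposes six strict constraints on their positions on a line:

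- $o$ lies between $l_h$ and $\neg l_h$, for $h=1,2,3$;
- $y$ lies between $l_1$ and $l_2$;
- $z$ lies between $y$ and $l_3$, and also between $o$ and $\omega$.

If these hold, one of the three literals lies on the $\omega$ side of $o$, and we read that side as "true". Conversely, a satisfying assignment yields positive positions $x_i$ meeting all constraints. Put $o$ at 2, $\omega$ at 3, true literals at distinct points of $(2,3)$, and false ones at distinct points of $(1,2)$. Then choose $y$ and $z$ generically near the larger ends of their intervals.

Number the points $1,2,\dots$. A *separation* $j$ consists of a triple $I_j$ of points and signs $\sigma_{ij}$. It holds if some $w_j\in\mathbb R^2$ satisfies

$$\sigma_{ij}(w_{j1}+w_{j2}x_i)>0\qquad(i\in I_j). \tag{5}$$

A betweenness constraint is equivalent to the two separations with signs $(+,-,-)$ and $(+,+,-)$.

Identify a cubic with its coefficient vector, constant term first. Let $f_j$ be the monic cubic with roots $I_j$. For each $s\in\{\pm1\}^{I_j}$, let $h_{js}$ be a cubic with half-integer roots and leading coefficient $\pm1$ that has signs $s$ on $I_j$. Form a diagram that lists the columns $e_5,e_6$, then the rows

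$$\begin{aligned}p_i&=(1,i,i^2,i^3,0,0), & p_\infty&=(0,0,0,1,0,0),\\ u_i&=(1,i,i^2,i^3,\delta,\delta x_i), & p_*&=(0,0,0,1,1,-1),\end{aligned}$$

and then the columns $v_j^\pm=(f_j,\pm\delta w_j)$ and $(h_{js},0,0)$.

For small $\delta>0$, the only zero products are those of $p_i$ and $p_\infty$ with $e_5,e_6$, and those of $v_j^\pm$ with $p_i$ for $i\in I_j$. We designate all of these, and the designated sets are independent. The product $u_i\cdot v_j^\pm$ has sign $\pm\sigma_{ij}$ for $i\in I_j$, and has the sign of $f_j(i)$ otherwise. No sign depends on $x$ or $w$. The complete sign pattern of the proxies can therefore be computed from the formula, whether or not it is satisfiable.

For each clause, list the proxies of $e_5,e_6,p_\infty,p_*$ and of all vectors attached to its points and separations. Pad by repetition to $C_0$ rows and $C_0$ columns, where $C_0$ is an absolute constant. Concatenate these lists to index $H$, and set $\gamma=1/(10C_0)$. The nominal vector of a proxy is its original at $\delta=0$. Lemma 1(a) gives (a).

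For (b), suppose a realization exists after the deletion. More than $9/10$ of the clauses have intact lists. Choose one surviving copy of each proxy that they use, and apply Lemma 1(b).

In the resulting configuration, $e_5$ and $e_6$ are independent, since the rows $u_i$ and $p_*$ give them signs $(+,+)$ and $(+,-)$. Their span $E$ thus has a four-dimensional annihilator. Fix a separation $j$ of an intact clause. The three rows $p_i$, $i\in I_j$, are independent because columns give them all eight sign patterns. They annihilate $v_j^+$ while $p_\infty$ does not, so together with $p_\infty$ they span the annihilator of $E$.

Rescale $v_j^\pm$ positively so that $p_\infty\cdot v_j^\pm=1$. Then $v_j^+-v_j^-$ lies in $E$, say $v_j^+-v_j^-=w_{j1}e_5+w_{j2}e_6$. Since $\sigma_{ij}\,u_i\cdot(v_j^+-v_j^-)>0$, the positions $x_i=(u_i\cdot e_6)/(u_i\cdot e_5)$ satisfy (5). They define an assignment satisfying every intact clause, a contradiction. ■

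The third ingredient pins down a coordinate system and the powers of one number. Let $\mathbb Q(\varepsilon)$ be the field of rational functions, ordered so that $\varepsilon$ is a positive infinitesimal. The *tests* are the vectors $e_a$ and $e_a\pm\varepsilon^je_b$ in $\mathbb Q(\varepsilon)^k$, for $a\ne b$ and $j\in\{0,2,52\}$.

*Lemma 3:* There is a finite set of *anchor* rows and columns in $\mathbb Q(\varepsilon)^k$, with nonzero coordinates and products, that has the following properties.

(a) Each test $f$ has a group of anchor rows and a group of anchor columns, all within $\varepsilon^{55}$ of $f$.

(b) For any realization of the anchors' sign pattern in $\mathbb R^k$, there are a change of basis and a real $\xi>0$ such that the convex hull of each group contains a positive multiple of its test evaluated at $\varepsilon=\xi$.

*Proof:* We use the classical von Staudt constructions to build a diagram containing every test as both a row and a column. We show that any real configuration with its nonzero signs and designated zeros is, up to a change of basis and positive factors, the diagram evaluated at some $\xi>0$. The anchors are then the proxies given by Lemma 1.

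Start with the columns $e_a$ and then the rows $e_a$, designating all zero products. In any configuration they are dual bases up to positive factors. Append the all-ones row, and rescale the coordinates to match it. Append the column $e_1-\varepsilon e_2$, designated orthogonal to the rows $e_c$ for $c>2$. It defines $\xi$.

We may now append any vector with entries in $\{0,\pm\varepsilon^j\}$ that is supported on a set $J$ and is orthogonal to $|J|-1$ earlier vectors whose restrictions to $J$ are independent for all $\varepsilon>0$. Together with the coordinate vectors outside $J$, these determine it up to a scalar. Its sign against a coordinate vector makes the scalar positive. This permits the following steps.

- The all-ones row yields every column $e_a-e_b$.
- A column $e_a-\lambda e_b$ yields the row $\lambda e_a+e_b$.
- Columns $e_a-\lambda e_b$ and $e_b-\lambda'e_c$ yield the row $\lambda\lambda'e_a+\lambda'e_b+e_c$, and then the column $e_a-\lambda\lambda'e_c$.
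- Rows $e_a+e_b$ and $e_a+e_c$ yield the column $-e_a+e_b+e_c$, then the row $e_b-e_c$, and then the column $e_b+e_c$.

The third step multiplies ratios and moves them between pairs of coordinates. The fourth supplies the ratio $-1$. Hence all tests are obtained. ■

We can now define the data. Choose two disjoint sets of 13 coordinates, called *sides*, and split each into 6 *main* and 7 *probe* coordinates. Each side carries two *families* of rows and columns. One is $H$, with its nominal vectors. The other is the $m\times m$ matrix $\Lambda$ with $\Lambda_{xy}=+1$ exactly when $x>y$. Its nominal vectors are $(x,1,0,0,0,0)$ and $(1,-y-\frac12,0,0,0,0)$.

Each row or column of a family gives rise to $2^{k-6}$ *twins*, indexed by sign vectors $s$. A twin has

- the nominal vector in the main coordinates of its side,
- the entry $\varepsilon s_b$ in each probe coordinate $b$ of its side, and
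- the entry $\varepsilon^{53}s_b$ in each coordinate $b$ outside its side.

We put the four families in general position as follows. Regard the main parts as indeterminates. The product of a twin with an anchor, or with a twin of another family, is a Laurent series in $\varepsilon$ with polynomial coefficients. It is not identically zero. Indeed, anchors have no zero coordinates, twins on one side give $u\cdot v+O(\varepsilon^2)$, and twins on opposite sides give $\varepsilon^{53}(u\cdot s+s'\cdot v)+O(\varepsilon^{54})$ for sign vectors $s,s'$.

We require the first nonzero polynomial of each series to be nonzero at the nominal vectors. We also require the coordinates of each nominal vector to have distinct nonzero absolute values. To arrange this, apply a separate change of basis of $\mathbb Q^6$ to each family. Since nominal vectors are nonzero, each of the $O(m^2)$ requirements excludes the zeros of a nonzero polynomial of bounded degree in 144 variables. Searching an integer grid of side $O(m^2)$ finds a suitable choice in polynomial time.

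The matrix $X$ is indexed by all twins and by $m$ copies of each anchor, so $t,n=\Theta(m)$. For two twins of the same family, its entry is the corresponding entry of $H$ or $\Lambda$. Every other entry is the sign of the product in $\mathbb Q(\varepsilon)$.

*Lemma 4:* If the formula is satisfiable, then $\inf_{\operatorname{rank}\Theta\le k}L(\Theta)=0$.

*Proof:* Replace the nominal vectors of $H$ by a realization so close to them that the leading coefficients above keep their signs. Products within a family equal $u\cdot v+O(\varepsilon^2)$. A sufficiently small real $\varepsilon$ therefore gives a realization of $X$ in $\mathbb R^k$. Scaling it up drives the loss to zero. ■

The next lemma is the core of the converse. It extracts from any good fit a six-dimensional configuration in which even a correct sign is expensive if its margin is small.

*Lemma 5:* Let $c>0$ be sufficiently small in terms of $k$, and let $\Theta$ have rank at most $k$ and $L(\Theta)\le cm^2$. Then there are $\xi\in(0,1)$ and a side with the following property. Put

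$$\mu=\xi^4/343,\qquad \rho=\mu\,\xi^{-52}/(2k).$$

After deleting fewer than $\gamma m$ rows and columns from the two families of this side, the rest can be assigned vectors $\bar u_i,\bar v_j\in[-1,1]^6$ so that, for each remaining pair $(i,j)$ of one family, with sign $\sigma$:

(a) some entry of $\Theta$ between a twin of $i$ and a twin of $j$ has magnitude at least $\rho$;

(b) if the pair is *tight*, meaning $\sigma\,\bar u_i\cdot\bar v_j\le\mu/2$, then some such entry also has the wrong sign.

*Proof:* Factor $\Theta$ into row and column vectors in $\mathbb R^k$. Call an entry *weak* if $X_{ij}\Theta_{ij}<1$. Since $\ell(1)>1/8$, at most $8cm^2$ entries are weak.

Choose one copy of each anchor at random. By Markov's inequality, some choice has no weak entry between chosen anchors, and has at most $16cm$ twins sharing a weak entry with a chosen anchor. Call the other twins *good*. Apply Lemma 3(b) to obtain coordinates and a number $\xi$.

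Consider a good twin, and let $a$ be the coordinate of largest magnitude in its defining vector over $\mathbb Q(\varepsilon)$. Use the tests $e_b$ and $e_a\pm e_b$, the tests $e_b\pm\varepsilon^2e_a$ for its probe coordinates, and the tests $e_b\pm\varepsilon^{52}e_a$ for coordinates outside its side. The defining vector has a product of magnitude at least $\varepsilon^{53}$ with each of them. It therefore has the same sign on a test as on the test's whole anchor group.

By Lemma 3(b), the twin's fitted vector has these same signs on the tests at $\xi$. After division by its sup norm, which we call its *scale*, the fitted vector $u$ thus satisfies $\|u\|_\infty=|u_a|=1$ and

$$\begin{aligned}\xi^2&<s_bu_b<1&&\text{for its probe coordinates }b,\\ 0&<s_bu_b<\xi^{52}&&\text{for }b\text{ outside its side.}\end{aligned} \tag{6}$$

In particular $\xi<1$.

We next show that the scales are large on one side. By (6), normalized good twins on opposite sides have product at most $k\xi^{52}$ in magnitude. Unless their entry is weak, their scales multiply to at least $\xi^{-52}/k$.

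Let $\nu=\lfloor3\sqrt c\,m\rfloor+1$. Let $\alpha_h$ and $\kappa_h$ be the $\nu$-th smallest scales of the good rows and the good columns on side $h$. Any $\nu\times\nu$ block contains an entry that is not weak, so both $\alpha_1\kappa_2$ and $\alpha_2\kappa_1$ are at least $\xi^{-52}/k$. Multiplying, we find a side $h$ with

$$\alpha_h\kappa_h\ge\xi^{-52}/k. \tag{7}$$

On this side, delete each row or column of a family that has a twin that is not good, or a twin with scale below $\alpha_h$ (for rows) or $\kappa_h$ (for columns). At most $(16c+6\sqrt c)m<\gamma m$ are deleted.

Fix a remaining row $i$. By (6) and the orthant fact, for each probe coordinate $b$ the convex hull of its normalized twins contains points $u_b^\pm$ whose non-main parts are exactly $\pm\xi^2e_b$. Put

$$\bar u_i=\frac1{14}\sum_b(u_b^++u_b^-),\qquad d_b=\frac{u_b^+-u_b^-}{14}.$$

Then $\bar u_i$ is supported on the six main coordinates, and $\bar u_i\pm d_b$ lies in the hull. Define $\bar v_j$ and $d'_b$ for a column $j$ in the same way.

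The $7\times7$ matrix $(d_a\cdot d'_b)$ is $(\xi^4/49)I$ plus a matrix of rank at most six. It therefore has $\xi^4/49$ as an eigenvalue, so $|d_a\cdot d'_b|\ge\mu$ for some $a,b$. Choose $\zeta=\pm1$ with $\sigma\zeta\,d_a\cdot d'_b\le-\mu$. The average of

$$\sigma(\bar u_i+d_a)\cdot(\bar v_j+\zeta d'_b)\quad\text{and}\quad\sigma(\bar u_i-d_a)\cdot(\bar v_j-\zeta d'_b)$$

is then at most $\sigma\,\bar u_i\cdot\bar v_j-\mu$. This average is a convex combination of the values $\sigma\,u\cdot v$ over normalized twins. If the pair is tight, one of those values is at most $-\mu/2$. If it is not tight, one of them exceeds $\mu/2$, since $\sigma\,\bar u_i\cdot\bar v_j$ is also such a combination. Multiplying by the scales and using (7) proves both claims. ■

Let $Q=\lceil12/\mu\rceil^6\le(13/\mu)^6$.

*Lemma 6:* In the setting of Lemma 5, if $m^2\ge8Q^2$, then the family $\Lambda$ has at least $m^2/(32Q)$ tight pairs.

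*Proof:* At least $m/2$ indices $x$ remain as both a row and a column of $\Lambda$. Cut $[-1,1]^6$ into $Q$ cubes of side at most $\mu/6$, and group these indices by the cube containing $\bar u_x$. For $x\le y<x'$ in one group,

$$\Lambda_{xy}\,\bar u_x\cdot\bar v_y+\Lambda_{x'y}\,\bar u_{x'}\cdot\bar v_y=(\bar u_{x'}-\bar u_x)\cdot\bar v_y\le\mu .$$

So column $y$ is tight with all members $x\le y$ of its group, or with all members $x'>y$. A group of size $p$ thus gives at least $\sum_{l=1}^p\min\{l,p-l\}\ge(p^2-1)/4$ tight pairs. By Cauchy–Schwarz the total is at least $(m^2/(4Q)-Q)/4\ge m^2/(32Q)$. ■

*Proof of Theorem 1:* Lemma 4 handles satisfiable formulas. Suppose the formula is far and $L(\Theta)\le cm^2$, and apply Lemma 5.

By Lemma 2(b), the vectors $\bar u_i,\bar v_j$ do not realize the remaining part of $H$, so $H$ has a tight pair. If $m^2<8Q^2$ we use this one pair, and otherwise we use Lemma 6. In both cases there are at least $m^2/(32Q^2)$ tight pairs. Each costs at least $\rho$, because $\ell(z)\ge-z$. Hence

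$$L(\Theta)\ge\frac{m^2\rho}{32Q^2}\ge\frac{m^2\mu^{13}\xi^{-52}}{64k\cdot13^{12}}=\frac{m^2}{64k\cdot13^{12}\cdot343^{13}}. \tag{8}$$

The parameter $\xi$ has cancelled, so (8) is a contradiction for small $c$. Since $tn=O(m^2)$, the theorem follows. ■

The proof used only that $\ell(z)\to0$ as $z\to\infty$, that $\ell(z)\ge1/8$ for $z<1$, and that $\ell(z)\ge\max\{-z,0\}$. After rescaling, every finite convex loss with $\ell(0)>0$ and $\ell(+\infty)=0$ has these properties. Theorem 1 therefore also holds for the hinge, exponential and probit losses.

The construction also shows, with no complexity assumption, that the limit $\beta\to0$ used in [2] is not uniform in the size of the data.

*Corollary 1:* Fix $k\ge26$. There are arbitrarily large binary matrices with $t=\Theta(n)$ and $\inf_{\operatorname{rank}\Theta\le k}L(\Theta)=0$ on which, for every $\beta\ge C_kn^{-4}$, every minimizer of $L(\Theta)+\frac\beta2\|\Theta\|_F^2$ over rank at most $k$ has $L(\Theta)\ge c_k\,tn$. Here $C_k$ depends only on $k$.

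*Proof:* Use satisfiable formulas. If $L(\Theta)\le cm^2$, then $m^2<8Q^2$, since otherwise Lemma 6 alone gives (8). Thus $\rho=\Omega(Q^2)=\Omega(m^2)$, and Lemma 5(a) gives $\|\Theta\|_F^2=\Omega(m^6)$. A minimizer, however, has $\beta\|\Theta\|_F^2\le2L(0)=O(m^2)$. ■

## IV. Approximation by Standard PCA

Although good models may need enormous parameters, their gain is controlled by the spectrum of the data. We return to a general family.

*Theorem 2:* Suppose $X\ne0$ and $A^*(X_{ij})\le b$ for all $i,j$, where $b>0$. Then

$$G_k(X)\le C\,kP_k(X)\,\log\Big(2+\frac{tn}{kP_k(X)}\Big), \tag{9}$$

where $C$ depends only on $b$ and on the constant $a$ in (2).

Fix a $\Theta$ of rank at most $k$ with finite gain, and put

$$\lambda=kP_k(X),\qquad B=8+48b/a,\qquad K=4kB .$$

Call an entry *large* if $|\Theta_{ij}|>K$. For a rectangle $R$, that is, a set of rows times a set of columns, let $|R|$ be its number of entries and $g(R)$ its total gain. We bound the gain on two kinds of rectangle and then decompose the matrix.

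*Lemma 7:* If $R$ has no large entry, then $g(R)\le B\lambda/a$.

*Proof:* On $R$ we have $A(\theta)\ge a\theta^2/K$. Let $F$ be the Frobenius norm of $\Theta$ restricted to $R$. By (1), $g(R)\le\sqrt{P_k(X)}\,F-aF^2/K\le KP_k(X)/(4a)$. ■

Call a $p\times r$ rectangle *saturated* if its large entries carry nonnegative weights $\pi_{ij}$ of total mass $1/2$, with row sums at most $1/p$ and column sums at most $1/r$. To handle such rectangles we use a version of Sinkhorn scaling [21] that can only shrink entries. Matrix scaling was used for rank lower bounds in [22].

*Lemma 8:* If $R$ is saturated, then $g(R)\le B^2\lambda/(4b)-4b|R|$.

*Proof:* Minimize the coercive function

$$\sum_{(i,j)\in R}|\Theta_{ij}|e^{-y_i-z_j}+Br\sum_iy_i+Bp\sum_jz_j$$

over $y,z\ge0$, and set $\tilde\Theta_{ij}=\Theta_{ij}e^{-y_i-z_j}$ on $R$. By the optimality conditions, each row and column of $|\tilde\Theta|$ has mean at most $B$, with equality if it was shrunk.

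The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and largest absolute column sum. Since $\tilde\Theta$ has rank at most $k$, this gives

$$\|\tilde\Theta\|_F\le B\sqrt{k|R|},\qquad\|\tilde\Theta\|_*\le kB\sqrt{|R|}.$$

Likewise, any signing of $\pi$ has spectral norm at most $|R|^{-1/2}$. Duality of the spectral and trace norms gives $\sum\pi_{ij}|\tilde\Theta_{ij}|\le kB=K/4$.

Suppose fewer than $1/8$ of the rows and fewer than $1/8$ of the columns were shrunk. Then $\pi$ would have mass above $1/4$ on unchanged large entries, contradicting the last bound. Therefore $\sum|\tilde\Theta_{ij}|\ge B|R|/8$.

For $0\le s\le1$, concavity gives $g(x,s\theta)\ge s\,g(x,\theta)$. Hence $g(X_{ij},\Theta_{ij})\le g(X_{ij},\tilde\Theta_{ij})+b$. Using (1) and $A(\theta)\ge a(|\theta|-1)$, we obtain

$$g(R)\le b|R|+B\sqrt{\lambda|R|}-a(B/8-1)|R|=B\sqrt{\lambda|R|}-5b|R| .$$

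Finally, $B\sqrt{\lambda|R|}\le b|R|+B^2\lambda/(4b)$. ■

The decomposition is a dyadic form of the matching skeleton of [23].

*Lemma 9:* The rows and the columns that contain large entries can be partitioned into sets $S_h$ and $T_h$, $h\in\mathbb Z$, such that:

(a) $2^h|S_h|\le|T_h|\le2^{h+1}|S_h|$;

(b) every nonempty $S_h\times T_h$ is saturated;

(c) $S_h\times T_{h'}$ has no large entry when $h<h'$.

*Proof:* Let each such column distribute one unit of mass among the rows of its large entries, so as to minimize the sum of squared row loads. A column then sends mass only to its least loaded neighbors. Call their load its *level*. Every row with a large entry has positive load, since its load is at least the level of a column.

Let $S_h$ and $T_h$ be the rows and columns whose load or level lies in $[2^h,2^{h+1})$. Then (c) holds. The mass sent by $T_h$ is exactly the mass received by $S_h$, which gives (a). Dividing that mass by $2|T_h|$ gives (b). ■

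*Proof of Theorem 2:* If $\lambda\ge tn$, the gain is at most $btn\le b\lambda$. Assume $\lambda<tn$. Let $h(i)$ and $h(j)$ be the indices from Lemma 9. Put $h(i)=-\infty$ for rows and $h(j)=+\infty$ for columns without large entries. Set

$$h_0=\lfloor\log_2(\lambda/t^2)\rfloor,\qquad h_1=\lfloor\log_2(n^2/\lambda)\rfloor,$$

and $w=h_1-h_0+1$, so that $1\le w\le2+2\log_2(tn/\lambda)$.

By Lemma 9(a), at most $\lambda/t$ columns have $h(j)<h_0$, and at most $\lambda/n$ rows have $h(i)>h_1$. Their entries contribute at most $2b\lambda$. Remove these rows and columns.

The remaining entries with $h(i)<h(j)$ split into $w+1$ rectangles: one for each value of $h(j)$ in $[h_0,h_1]$, and one for $h(j)>h_1$. By Lemma 7 they contribute at most $(w+1)B\lambda/a$.

All other entries have $h_0\le h(j)\le h(i)\le h_1$. Write $N_h=|S_h||T_h|$, and let sums run over $[h_0,h_1]$. By Lemma 8, the blocks $S_h\times T_h$ contribute at most $wB^2\lambda/(4b)-4b\sum_hN_h$. By Lemma 9(a) and Cauchy–Schwarz, the number of entries with $h(j)<h(i)$ is

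$$\sum_{h'<h}|S_h||T_{h'}|\le\sqrt2\sum_{h'<h}2^{-(h-h')/2}\sqrt{N_hN_{h'}}\le4\sum_hN_h .$$

Each contributes at most $b$, which the negative term absorbs. The total gain is therefore $O(w\lambda)$. ■

### A. Algorithm

Suppose $q$ has finite support, as in the Bernoulli and binomial families, and the data lie in that support. Then $A^*(x)\le\log(1/q(x))$ is bounded, and Hoeffding's lemma gives $A(\theta)\le v\theta^2/2$ for a constant $v$.

Compute one truncated singular value decomposition and output $\Theta=X_k/v$. Its gain lies between $P_k(X)/(2v)$ and $P_k(X)/v$. By Theorem 2, this is within a factor $O(k\log(2+tn))$ of the global optimum.

## V. Worst-Case Examples

For binary data we may take $v=1$, so the ratio of this algorithm is $G_k/P_k$ up to a factor of two. Both the factor $k$ and the logarithm in (9) are needed, and they are needed simultaneously.

*Theorem 3:* Uniformly over $1\le k\le n$,

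$$\max_{X\in\{\pm1\}^{n\times n}}\frac{G_k(X)}{P_k(X)}=\Theta\Big(\min\Big\{k\log\Big(2+\frac n{k^2}\Big),\ \frac nk\Big\}\Big).$$

*Proof:* Every such $X$ has $P_k\ge kn$ and $G_k\le n^2\log2$. With Theorem 2, this gives the upper bound.

For the lower bound, first let $k\le\sqrt n$. Let $N$ be the largest power of two with $2N-1\le k$, so that $k/4<N\le k$. Let $F$ be an $N\times N$ Hadamard matrix, with out-of-range entries read as zero. Define

$$M_{(x,i),(j,y)}=\sum_{l=2}^{2N}\big(F_{i,l-x}\,4^{2lx-l^2}\big)\big(F_{l-y,j}\,4^{2ly}\big).$$

This matrix has rank at most $2N-1\le k$. Term $l$ has magnitude at most $4^{(x+y)^2-(l-x-y)^2}$, with equality at $l=x+y$. Since $2\sum_{d\ge1}4^{-d^2}<1$, that term dominates. The entry therefore has sign $F_{xj}F_{iy}$, so $M$ has the sign pattern $F\otimes F$.

Let $p=\lfloor n/N^2\rfloor$, and let $S$ be the $p\times p$ indicator matrix of $\{(i,j):ij\le p\}$. It has at least $\frac p2\log(p+1)$ ones. Since $\sum_{j\le p/i}j^{-1/2}\le2\sqrt p\,i^{-1/2}$, the Schur test gives $\|S\|\le2\sqrt p$.

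Pad $F\otimes F\otimes S$ with zeros to size $n\times n$. Its spectral norm is at most $2\sqrt n$. Obtain $X$ by replacing every zero with an independent random sign. A matrix of independent, centered entries bounded by one has expected spectral norm $O(\sqrt n)$ [24]. Some outcome therefore has $P_k(X)=O(kn)$.

Let $V^{(s)}$ be the rank-one matrix with entries $((p+\frac12)/(ij))^s$. Take $\Theta=M\otimes V^{(s)}$, padded with zeros. As $s\to\infty$, its entries diverge with the correct signs on the support of $F\otimes F\otimes S$, and tend to zero elsewhere. Hence

$$G_k(X)\ge N^4\cdot\tfrac p2\log(p+1)\cdot\log2=\Omega\big(k^2n\log(2+n/k^2)\big).$$

For $k>\sqrt n$, use the matrix built for rank $\lfloor\sqrt n\rfloor$. It has $G_k=\Omega(n^2)$ and $P_k\le k\|X\|^2=O(kn)$. ■

## VI. Conclusion

Unless P = NP, no polynomial-time method solves logistic PCA to within a small constant per entry. This holds at fixed rank, with complete data, and even when a perfect fit exists. Standard PCA nevertheless recovers a guaranteed share of the optimal gain, and for square binary data we have determined that share up to a constant factor.

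Two questions remain open. We have not optimized the rank 26 or the very small constant $c_k$, and we do not know the least rank at which additive approximation becomes hard. We also do not know whether any efficient method can improve on the order of the ratio in Theorem 3.
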